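# Accuracy of kernel approximations of solutions to Fredholm equations: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Keywords:** Fredholm integral equations; kernel networks; Gaussian and degenerate kernels; model complexity; greedy approximation

**Abstract.** Uniform approximation of solutions to Fredholm equations of the second kind by networks with $n$ kernel units is considered. The main estimate of Gnecco, Kůrková and Sanguineti is given a short self-contained proof. For the Gaussian kernel, it is obtained by expanding one square. For degenerate kernels, it is obtained by counting dimensions. The resulting bounds are smaller than the original ones and hold for every $n$.

## 1. Introduction

Many boundary value problems reduce to a Fredholm equation of the second kind,

$$\phi(x)-\lambda\int_X K(x,y)\phi(y)\,dy=f(x),\qquad x\in X\subset\mathbb R^d, \tag{1}$$

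whose solution usually has to be approximated [1]. One possibility is to add to $f$ a linear combination of $n$ units $K(\cdot,y)$. Gnecco, Kůrková and Sanguineti [2, Theorem 2] proved that such networks achieve a uniform error of order $\sqrt{h\ln n/n}$, with an explicit constant. Here $h=d+1$ for the Gaussian kernel and $h=m+1$ for a degenerate kernel with $m$ terms. They combined a theorem of Girosi [3], which rests on the Vapnik–Chervonenkis (VC) uniform convergence theorem, with bounds on VC-dimensions from [4,5].

Related estimates have been derived from Rademacher complexity [6] and, for Eq. (1), by Kůrková [7,8] from the Maurey–Jones–Barron theorem [9]. The shortest earlier route to the Gaussian case that we know of applies the latter theorem in the reproducing kernel Hilbert space and then passes to the supremum norm. It already gives the order $n^{-1/2}$ with no dependence on $d$; see [10, Section 1] for a survey and [11] for a greedy version. Closest to our argument is the work of Wenzel, Santin and Haasdonk [12, Lemma 6 and Theorem 8]. They control uniform errors of greedy interpolants by a sum of squared residuals, using orthogonal projections, the Newton basis and the power function.

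In this paper, we show that neither a convergence rate in a Hilbert space nor interpolation theory is needed. We repeatedly subtract one Gaussian at a point where the error is largest. The modulus of each weight then *equals* the uniform error at that step. Expanding a square bounds the sum of the squared weights, so one of these errors is small.

The ingredients are known. The iteration is the one-point algorithm of Schaback and Wendland [13], a case of the matching pursuit of Mallat and Zhang [14], and Eq. (5) below is its energy identity. Selecting a step at which little energy is lost is the device behind weak regularity lemmas [15,16]. Our contribution is the observation that this identity, together with a dimension count, replaces all the approximation theory in the proof of [2, Theorem 2].

Section 2 fixes notation. Section 3 treats integrals of Gaussian and degenerate kernels, and Section 4 deduces the theorem. Section 5 gives two by-products, and Section 6 compares the proofs.

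## 2. Fredholm equations and kernel networks

Throughout, $X\subset\mathbb R^d$ is nonempty and compact, and $K:X\times X\to\mathbb R$ is continuous. As in [2], let

$$T_Kw(x):=\int_XK(x,y)w(y)\,dy,\qquad \tau_K:=\sup_{x,y\in X}|K(x,y)|,\qquad \rho_K:=\int_X\sup_{y\in X}|K(x,y)|\,dx .$$

Suppose that $f\in\mathcal C(X)$, $\lambda\ne0$, and $1/\lambda$ is not an eigenvalue of $T_K:\mathcal C(X)\to\mathcal C(X)$. By the Fredholm alternative [1, Section 1.3], Eq. (1) then has exactly one continuous solution $\phi$. This fact serves only to define $\phi$.

The *dictionary* of $K$ is $G_K(X):=\{K(\cdot,y)\mid y\in X\}$. For a set $G$ of functions on $X$, we write $\operatorname{span}_nG$ for the set of linear combinations of at most $n$ of its elements, and

$$\|g-\operatorname{span}_nG\|_{\sup}:=\inf_{\psi\in\operatorname{span}_nG}\ \sup_{x\in X}|g(x)-\psi(x)|.$$

The *Gaussian kernel* is $S_d(x,y):=e^{-\|x-y\|^2}$. Allowing all centers $y\in\mathbb R^d$ gives the larger dictionary $G_{S_d}(X,\mathbb R^d)\supseteq G_{S_d}(X)$. A kernel is *degenerate with $m$ terms* if $K(x,y)=\sum_{j=1}^m\xi_j(x)\eta_j(y)$.

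## 3. Approximation from Gaussian and degenerate dictionaries

For $x,t\in\mathbb R^d$, let $k_x(t):=(4/\pi)^{d/4}e^{-2\|t-x\|^2}$. Since

$$2\|t-x\|^2+2\|t-y\|^2=\|2t-x-y\|^2+\|x-y\|^2$$

and $\int_{\mathbb R^d}e^{-\|2t\|^2}dt=(\pi/4)^{d/2}$, we have the familiar formula

$$\int_{\mathbb R^d}k_x(t)k_y(t)\,dt=S_d(x,y). \tag{2}$$

**Proposition 1.** *Let $w\in\mathcal C(X)$, $g:=T_{S_d}w$, and $E(w):=\int_X\int_XS_d(x,y)w(x)w(y)\,dx\,dy$. Then for every positive integer $n$,*

$$(n+1)\,\|g-\operatorname{span}_nG_{S_d}(X)\|_{\sup}^2\le E(w)\le\|w\|_{\mathcal L^1}^2. \tag{3}$$

**Proof.** For $j=0,\dots,n$ in turn, define

$$r_j:=g-\sum_{0\le i<j}a_iS_d(\cdot,x_i),$$

choose $x_j\in X$ at which the continuous function $|r_j|$ is largest, and set $a_j:=r_j(x_j)$. The sum defining $r_j$ has $j\le n$ terms, so

$$\|g-\operatorname{span}_nG_{S_d}(X)\|_{\sup}\le\|r_j\|_{\sup}=|a_j|,\qquad j=0,\dots,n. \tag{4}$$

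Let $u(t):=\int_Xk_y(t)w(y)\,dy$. By (2) and Fubini's theorem, $\int u^2=E(w)$ and $\int uk_x=g(x)$ for $x\in X$. The integrals converge absolutely because $k_y\ge0$, $S_d\le1$, and $w$ is integrable. Using (2) again and $S_d(x,x)=1$, we get

$$\begin{aligned}
0\le\int_{\mathbb R^d}\Big(u-\sum_{j=0}^na_jk_{x_j}\Big)^2
&=E(w)+\sum_{j=0}^na_j^2-2\sum_{j=0}^na_j\underbrace{\Big(g(x_j)-\sum_{i<j}a_iS_d(x_j,x_i)\Big)}_{=\,r_j(x_j)\,=\,a_j}\\
&=E(w)-\sum_{j=0}^na_j^2 .
\end{aligned} \tag{5}$$

The first inequality in (3) follows from (4) and (5). The second holds because $0\le S_d\le1$. □

For a degenerate kernel, $m$ units represent the integral exactly.

**Proposition 2.** *Let $K$ be continuous and degenerate with $m$ terms. Then $T_Kw\in\operatorname{span}_mG_K(X)$ for every $w\in\mathcal C(X)$.*

**Proof.** The space $V:=\operatorname{span}G_K(X)$ lies in $\operatorname{span}\{\xi_1,\dots,\xi_m\}$. Hence it has a basis $K(\cdot,y_1),\dots,K(\cdot,y_s)$ with $s\le m$. Write $K(\cdot,y)=\sum_{i=1}^sb_i(y)K(\cdot,y_i)$. As $K$ is uniformly continuous, $y\mapsto K(\cdot,y)$ is a continuous map into the finite-dimensional space $(V,\|\cdot\|_{\sup})$, so its coordinates $b_i$ are continuous. Multiplying by $w(y)$ and integrating gives

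$$T_Kw=\sum_{i=1}^s\Big(\int_Xb_i(y)w(y)\,dy\Big)K(\cdot,y_i).\qquad\square$$

## 4. Accuracy estimates for solutions of integral equations

The next theorem contains [2, Theorem 2] under the same hypotheses. The rightmost bounds in (i) and (ii) are the estimates (8) and (9) of [2], stated there for $n\ge(d+1)/2$ and $n\ge(m+1)/2$, respectively.

**Theorem 1.** *Let $X\subset\mathbb R^d$ be compact, and let $K$ and $f$ be continuous. Let $\lambda\neq0$ be such that $1/\lambda$ is not an eigenvalue of $T_K:\mathcal C(X)\to\mathcal C(X)$ and $|\lambda|\rho_K<1$. Put*

$$M:=\frac{|\lambda|\,\|f\|_{\mathcal L^1}}{1-|\lambda|\rho_K},\qquad c_1:=4\tau_KM .$$

*Then the solution $\phi$ of Eq. (1) satisfies the following for every positive integer $n$.*

(i) *If $K=S_d$, then*

$$\|\phi-f-\operatorname{span}_nG_{S_d}(X,\mathbb R^d)\|_{\sup}\le\frac{M}{\sqrt{n+1}}\le c_1\sqrt{\frac{(d+1)\ln(2en)+\ln4}{n}},$$

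*and the centers may be restricted to $X$.*

(ii) *If $K$ is degenerate with $m$ terms, then*

$$\|\phi-f-\operatorname{span}_nG_K(X)\|_{\sup}\le\left\{\begin{array}{ll}\tau_KM,&n<m\\ 0,&n\ge m\end{array}\right\}\le c_1\sqrt{\frac{(m+1)\ln(2en)+\ln4}{n}}.$$

**Proof.** Let $w:=\lambda\phi$, so that $\phi-f=T_Kw$. We bound $w$ in the same way as [2]. By (1),

$$|\phi(x)|\le|f(x)|+|\lambda|\,\|\phi\|_{\mathcal L^1}\sup_{y\in X}|K(x,y)|.$$

Integration over $X$ gives $(1-|\lambda|\rho_K)\|\phi\|_{\mathcal L^1}\le\|f\|_{\mathcal L^1}$, that is, $\|w\|_{\mathcal L^1}\le M$.

(i) Proposition 1 gives the first inequality, with centers in $X$. The second holds because $\tau_{S_d}=1$ and $\ln(2en)\ge1$.

(ii) If $n\ge m$, the error is zero by Proposition 2. If $n<m$, the zero network has error $\|T_Kw\|_{\sup}\le\tau_KM\le c_1$, and the square root exceeds $1$. □

This completes the proof of [2, Theorem 2]. Part (ii) also shows why no rate estimate is needed for degenerate kernels: by the time the original bound falls below the trivial bound $\tau_KM$, the error is already zero.

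## 5. Accuracy estimates for unrestricted parameters

The same two propositions give bounds without the condition $|\lambda|\rho_K<1$. Nothing in this section is used in Theorem 1.

Let $T$ denote $T_{S_d}$ acting on $\mathcal L^2(X)$. It is compact and self-adjoint, and it is nonnegative by (2). Let $\sigma$ be its spectrum together with $0$, and put $\delta(\lambda):=\min_{t\in\sigma}|1-\lambda t|$.

**Theorem 2.** *Let $K=S_d$ and $f\in\mathcal C(X)$. Let $\lambda\ne0$ be such that $1/\lambda$ is not an eigenvalue of $T_K:\mathcal C(X)\to\mathcal C(X)$. Then $\delta(\lambda)>0$, and for every positive integer $n$,*

$$\|\phi-f-\operatorname{span}_nG_{S_d}(X)\|_{\sup}\le\frac{|\lambda|\,\|f\|_{\mathcal L^1}}{\delta(\lambda)\sqrt{n+1}}.$$

*For every $\lambda<0$ one has $\delta(\lambda)=1$.*

**Proof.** Each nonzero point of $\sigma$ is an eigenvalue of $T$. It has a continuous eigenfunction, since $T$ maps $\mathcal L^2(X)$ into $\mathcal C(X)$. So $1/\lambda\notin\sigma$ and $\delta(\lambda)>0$.

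Take an orthonormal eigenbasis of $T$ with eigenvalues $t_i\ge0$, and let $f_i$ be the coefficients of $f$. By (1), the coefficients of $\phi$ are $f_i/(1-\lambda t_i)$. Thus

$$E(\lambda\phi)=\lambda^2\sum_i\frac{t_if_i^2}{(1-\lambda t_i)^2}\le\frac{\lambda^2E(f)}{\delta(\lambda)^2}\le\frac{\lambda^2\|f\|_{\mathcal L^1}^2}{\delta(\lambda)^2},$$

and the estimate follows from (3). The last claim holds because $0\in\sigma\subset[0,\infty)$. □

For a degenerate kernel, Proposition 2 gives $\phi-f\in\operatorname{span}_mG_K(X)$ whatever the size of $\lambda$. It also applies to the resolvent kernel $R$. Classically, $R$ is continuous and degenerate with $m$ terms, and $\phi-f=T_R(-\lambda f)$ in the sign convention of [2, Eq. (3)]; see [17, Section 2.3]. Hence $\|\phi-f-\operatorname{span}_nG_R(X)\|_{\sup}$ is zero for $n\ge m$ and at most $\tau_R|\lambda|\|f\|_{\mathcal L^1}$ for $n<m$. The comparison made in part (ii) then yields [2, Theorem 3].

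## 6. Discussion

Of the proof in [2], we have kept only the elementary bound on $\|\phi\|_{\mathcal L^1}$. Girosi's theorem, the uniform convergence theorem behind it, and both VC-dimension bounds are no longer needed.

The argument also has fewer steps than the Maurey–Jones–Barron route. In its leanest form, that route starts from a factorization such as (2) as well. It then turns $|w|$ into a probability distribution, samples signed units independently, computes the variance of their mean in a Hilbert space, selects a good sample, and transfers the estimate to the supremum norm. Its greedy versions replace the sampling by a recursive inequality for the Hilbert-space error, which must then be solved. All these versions have to prove that an integral like the one in (5) is *small*. We use only that it is *nonnegative*, because by (4) the weights already are the uniform errors. In contrast to [12], earlier weights are never recomputed, so no projections or interpolation matrices occur.

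The method is specific to the kernels in the theorem and does not reprove Girosi's result for general dictionaries of finite VC-dimension. It bounds the sum of the squared Gaussian weights, rather than the sum of their moduli used in [2, Section 7], and it does not treat the variable-width networks of [2, Section 6]. None of these is part of [2, Theorem 2], which has been proved in full.

## References

[1] K. Atkinson, The Numerical Solution of Integral Equations of the Second Kind, Cambridge University Press, 1997.

[2] G. Gnecco, V. Kůrková, M. Sanguineti, Accuracy of approximations of solutions to Fredholm equations by kernel methods, Appl. Math. Comput. 218 (2012) 7481–7497.

[3] F. Girosi, Approximation error bounds that use VC-bounds, in: Proc. International Conference on Artificial Neural Networks, Paris, 1995, pp. 295–302.

[4] R.M. Dudley, Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points, Adv. Math. 31 (1979) 306–308.

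[5] E. Sontag, VC dimension of neural networks, in: Neural Networks and Machine Learning, Springer, 1998, pp. 69–95.

[6] G. Gnecco, M. Sanguineti, Approximation error bounds via Rademacher's complexity, Appl. Math. Sci. 2 (2008) 153–176.

[7] V. Kůrková, Surrogate modelling of solutions of integral equations by neural networks, in: Artificial Intelligence Applications and Innovations, Springer, 2012, hal-01521408.

[8] V. Kůrková, Surrogate solutions of Fredholm equations by feedforward networks, in: Information Technologies – Applications and Theory (ITAT 2012), pp. 49–54.

[9] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inform. Theory 39 (1993) 930–945.

[10] J.M. Phillips, W.M. Tai, Near-optimal coresets of kernel density estimates, arXiv:1802.01751.

[11] G. Santin, T. Karvonen, B. Haasdonk, Sampling based approximation of linear functionals in reproducing kernel Hilbert spaces, arXiv:2004.00556.

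[12] T. Wenzel, G. Santin, B. Haasdonk, Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy, arXiv:2105.07411.

[13] R. Schaback, H. Wendland, Adaptive greedy techniques for approximate solution of large RBF systems, Numer. Algorithms 24 (2000) 239–254.

[14] S. Mallat, Z. Zhang, Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41 (1993) 3397–3415.

[15] A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999) 175–220.

[16] L. Lovász, B. Szegedy, Szemerédi's lemma for the analyst, Geom. Funct. Anal. 17 (2007) 252–270.

[17] F.G. Tricomi, Integral Equations, Interscience, New York, 1957.
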